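# Non-Injective Lipschitz Changes of Variables Exactly Generate Every Density Bounded Above and Below on a Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

A change-of-variable model represents a prior as the image of a Gaussian vector under a map from $\mathbb R^d$ to $\mathbb R^d$. Non-injective change-of-variable (NCoV) models were proposed to make such priors more expressive. This work identifies a gain that no injective map can match. For $d\ge2$, every probability density function (pdf) on the unit cube that is bounded above and away from zero is shown to be the *exact* image of the $d$-dimensional Gaussian under a *globally Lipschitz* map. No smoothness is assumed, and the Lipschitz constant depends only on $d$ and the two bounds. The result circumvents the Burago–Kleiner–McMullen obstruction for the prescribed Jacobian equation. Both non-injectivity and the tails of the source are needed: for a generic continuous pdf, no injective Lipschitz map works, and no Lipschitz map works from the uniform source. The proof folds ever lighter pieces of the Gaussian tail onto the sparse sets where an injective map fails.

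## 1 Introduction

Meta-learning extracts a prior from related tasks so that a new task can be learned from few samples. Zhang, Sadeghi and Giannakis [21] model this prior as the law of $f(\mathbf Z)$, where $\mathbf Z$ is Gaussian and $f:\mathbb R^d\to\mathbb R^d$ is learned. Their central proposal is to drop the injectivity that normalizing flows (NFs) impose on $f$. It is supported by a multivariate probability integral transform (PIT), which represents a target pdf exactly by some map.

That theorem leaves the role of non-injectivity unexplained. For a positive continuous pdf on a cube, the triangular map behind the PIT is itself injective. It also comes with no Lipschitz bound. Such a bound matters because the networks in [21] are Lipschitz, and because the derivative of $f$ multiplies every gradient of the task-level loss.

Requiring a Lipschitz map changes the problem substantially. Known constructions assume convexity or regularity of the target [4, 5, 6, 9, 12, 17]. For targets that are merely bounded or continuous, the known results in dimension $d\ge2$ are negative [3, 8, 16, 19], even for certain finitely folded maps.

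This work shows that infinitely many folds remove the obstruction. There are three contributions.

- i) Every pdf bounded above and below on a cube is an exact Lipschitz image of the Gaussian of the same dimension. The same holds on compact connected manifolds.
- ii) For a generic continuous pdf, this fails if the map is injective, or if the Gaussian is replaced by the uniform source.
- iii) One-layer Sylvester NCoVs therefore converge to every such pdf on the cube with bounded Lipschitz constants, whereas the constants of all NFs generically diverge.

## 2 Problem setup

Fix $d\ge2$. Let $Q=[0,1]^d$, let $\mathbb T=\mathbb R^d/\mathbb Z^d$ be the flat torus, and let $\gamma$ be the standard Gaussian pdf on $\mathbb R^d$. Pdfs are identified with their measures. Write $f_\#\gamma$ for the law of $f(\mathbf Z)$, $|E|$ for Lebesgue measure, and $Jf=\det Df$. Constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on $d$.

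For $M\ge2$, let $\mathcal P_M$ be the class of measurable pdfs $q$ on $Q$ with $1/M\le q\le M$. The problem is to find a Lipschitz $f:\mathbb R^d\to\mathbb R^d$ with $f_\#\gamma=q$. By the area formula, this amounts to

$$q(x)=\sum_{z\in f^{-1}(x)}\frac{\gamma(z)}{|Jf(z)|}\quad\text{(a.e.)}.\tag{1}$$

The parametric model of [21] is the Sylvester NCoV

$$f(z)=z+\mathbf A\sigma(\mathbf Bz+\mathbf c),\tag{2}$$

where $\sigma$ will be the entry-wise logistic function.

## 3 Exact priors using Lipschitz change of variables

The obstruction faced by injective maps is recalled first, followed by the results and an outline of the construction. Proofs appear in the appendices.

### 3.1 The obstruction for injective maps

Let $\Phi$ apply the Gaussian distribution function to each coordinate. For injective $f$, the sum in (1) has one term, and $u=\Phi\circ f^{-1}$ solves the prescribed Jacobian equation $|Ju|=q$. In one dimension, integration gives a bi-Lipschitz solution. In higher dimensions, Burago and Kleiner [3] and McMullen [16] found pdfs bounded above and below with no bi-Lipschitz solution. Dymond, Kaluža and Kopecká [8] showed that this failure is generic. Takáč [19] extended the obstruction to sums of Jacobians.

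### 3.2 Exact representation via non-injective maps

The next theorem is the main result.

**Theorem 3.1** (Lipschitz PIT). *For every $q\in\mathcal P_M$, there exists $f:\mathbb R^d\to Q$ such that*

$$f_\#\gamma=q,\qquad \operatorname{Lip}(f)\le L_M:=\exp(C\log^6M).$$

Equip the positive continuous pdfs on $Q$ with the supremum norm. They form a Baire space. A property is *generic* if it holds outside a meagre subset.

**Theorem 3.2** (Folds and tails are both needed). *A generic positive continuous pdf $q$ on $Q$ has the following properties.*

- *i) If $g_n:\mathbb R^d\to\mathbb R^d$ are continuous and injective, and $(g_n)_\#\gamma\to q$ weakly, then $\operatorname{Lip}(g_n|_B)\to\infty$ on every ball $B$.*
- *ii) No Lipschitz map $Q\to\mathbb R^d$, injective or not, sends the uniform pdf to $q$.*

Theorem 3.2 is a short deduction from [8, 19]. The new construction is in Theorem 3.1.

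*Remark 3.3* (Smooth targets). The separation also affects smooth pdfs. Approximate a generic $q$ close to $1$ by smooth pdfs. Part i) shows that injective maps admit no common Lipschitz bound over the smooth members of $\mathcal P_2$. Non-injective maps admit the bound $L_2$.

*Remark 3.4* (Choice of source). In the PIT of [21], Gaussian and uniform sources are interchangeable. Part ii) shows that they are not once $f$ must be Lipschitz.

**Corollary 3.5** (Sylvester NCoVs). *For every $q\in\mathcal P_M$, there are maps $f_n$ of the form (2) such that $f_n$ is $(L_M+1)$-Lipschitz on $\{|z|\le n\}$, and $(f_n)_\#\gamma\to q$ in total variation.*

**Corollary 3.6** (Priors on manifolds). *Let $\mathcal M$ be a compact connected smooth $d$-dimensional submanifold of a Euclidean space, without boundary. Every pdf on $\mathcal M$ that is bounded above and away from zero is a Lipschitz image of $\gamma$.*

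### 3.3 Building the map from the Gaussian tails

It suffices to treat targets on $\mathbb T$. Start from the projection $\Pi:\mathbb R^d\to\mathbb T$, under which each unit cube covers the torus once. A preliminary bi-Lipschitz map turns $q$ into a pdf $\rho$ whose difference from the current image pdf $p$ satisfies

$$\rho-p=b+r,\qquad |b|\le e^{-\ell},\qquad 0\le r\le e^{\ell},\qquad |\{r>0\}|\le e^{-\ell^5}.\tag{3}$$

The error thus consists of a uniformly small part $b$ and a deficit $r$ on a very sparse set.

The small part is nearly cancelled by a slight deformation of one unused box. The deficit is rough, and reproducing it requires large distortion. It is supplied by distant unit cubes, which carry so little mass that they must be strongly compressed. The key step makes this compression *isotropic*, for an arbitrary sparse set, at a bounded Lipschitz cost. The resulting contraction then absorbs the distortion.

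---

**Algorithm 1** Construction of the Lipschitz PIT

**Input:** a pdf $\rho$ on $\mathbb T$ and a large $\ell$ satisfying (3) with $p=\Pi_\#\gamma$.
**Initialization:** $f=\Pi$.
**Repeat:**

1. Cancel most of $b$ on one box at distance of order $\sqrt\ell$ (Lemma A.8).
2. Supply most of $r$ from $\lceil4\ell^3\rceil$ unit cubes at distance of order $\ell^2$ (Lemma A.7).
3. Set $\ell\leftarrow5\ell/4$.

**Output:** the limit of $f$.

---

## 4 Conclusions and outlook

Non-injectivity makes Lipschitz changes of variables exactly universal for pdfs bounded above and below on a cube, with no increase in the latent dimension. Injective maps miss a generic continuous member of this class. The result concerns representation. It gives no bound on network width or training cost, the dependence on $d$ was not tracked, and targets with unbounded support are not covered. Natural next steps are i) finding the optimal dependence on $M$ and $d$; and ii) bounding the width in Corollary 3.5.

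## A Proof of Theorem 3.1

Cubes are closed and axis-parallel, and $Q_\tau:=[-\tau,1+\tau]^d$. A *homothety* of ratio $s>0$ is a map $x\mapsto sx+x_0$. For a map $g$ defined on a cube, $p_g$ is the density of the image of Lebesgue measure on that cube. A bar denotes the mean over a torus. Functions on $Q$ and on $\mathbb T$ are identified, and relations between measurable functions hold a.e.

### A.1 Patches

**Definition A.1.** A *patch* is a Lipschitz map $g:Q\to Q$ that is the identity on $\partial Q$ and has bounded $p_g$.

Suppose that a Lipschitz map $f$ on a convex domain acts on a cube $S$ as a homothety of ratio $s$ onto a cube $P$. To *insert* $g$ into $S$ means to replace $f|_S$ by $g$, after identifying $S$ and $P$ with $Q$. The new map agrees with $f$ on $\partial S$ and is $s\operatorname{Lip}(g)$-Lipschitz on $S$. It sends Lebesgue measure on $S$ to the density $s^{-d}p_g$ on $P$.

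After insertions into cubes with disjoint interiors, the Lipschitz constant is at most the supremum of $\operatorname{Lip}(f)$ and these local constants. For finitely many cubes this follows by splitting line segments. For countably many it follows by a pointwise limit.

**Lemma A.2.** *Let $K\supseteq Q$ be a cube. Let $X_1,\dots,X_n\subset\operatorname{int}Q$ be disjoint closed parallelepipeds, each with an injective affine map into $K$. These maps and the identity on $\partial Q$ extend to a continuous piecewise affine map $\chi:Q\to K$ with finitely many pieces, all nonsingular. In particular, $p_\chi$ is bounded.*

*Proof.* Triangulate $Q$ with $X=\partial Q\cup\bigcup X_i$ as a subcomplex. After one barycentric subdivision, the vertices of any simplex that lie in $X$ span a face contained in $X$. The prescribed map is affine and injective on this face. Send the remaining vertices to generic points of $K$, and extend affinely. Every $d$-simplex then has a nondegenerate image. $\square$

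The lemma converts maps of a larger cube into patches. Given $0<\tau\le1/4$, fix $\chi_\tau:Q\to Q_\tau$ as in Lemma A.2 that maps $Q_{-\tau}$ onto $Q_\tau$ by a homothety. Its ratio is $\beta=(1+2\tau)/(1-2\tau)$. Let $\varpi:Q_\tau\to Q$ reflect each coordinate back into $[0,1]$. It is $1$-Lipschitz, at most $2^d$-to-one, and the identity on $Q$.

For a Lipschitz $H:Q_\tau\to Q_\tau$ that fixes $\partial Q_\tau$ and has bounded $p_H$, define

$$H^\flat=\varpi\circ H\circ\chi_\tau\ \text{ on }Q_{-\tau},\qquad H^\flat=\varpi\circ\chi_\tau\ \text{ elsewhere in }Q.$$

This is a patch. With $C_\tau$ depending only on $d$ and $\tau$, it satisfies

$$\operatorname{Lip}(H^\flat)\le C_\tau\operatorname{Lip}(H),\qquad |p_{H^\flat}-\beta^{-d}p_H|\le C_\tau\Big(1+\sup_{Q_\tau\setminus Q}p_H\Big)\ \text{ on }Q.\tag{4}$$

### A.2 Prescribing a Jacobian from below

The next lemma is a form of Uy's theorem [20], proved by a known duality argument [7, 15].

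**Lemma A.3.** *On the flat torus of side $1$ or $4$, let $0\le\varphi\le1$ be measurable, and let $k\ge1$. There is a function $h$ with $0\le h\le\varphi$ and $\bar\varphi-\bar h\le e^{-k}$ such that $v=\nabla\Delta^{-1}(h-\bar h)$ satisfies*

$$\operatorname{div}v=h-\bar h,\qquad\operatorname{Lip}(v)\le C_*k,\qquad\|v\|_\infty\le C\inf_{s\in\mathbb R}\|h-s\|_{2d}.$$

*Here $C_*$ depends only on $d$.*

*Proof.* Use normalized measure and the Frobenius norm. The Calderón–Zygmund operator $\mathcal Rh=D^2\Delta^{-1}(h-\bar h)$ is bounded on $L^p$ for $1<p<\infty$. Its adjoint is of weak type $(1,1)$: the set $\{|\mathcal R^*Y|>s\}$ has measure at most $C_*\|Y\|_1/s$.

For $h$ in the weakly compact convex set $\{0\le h\le\varphi\}\subset L^2$, and matrix fields $Y\in L^2$, put

$$\mathcal F(h,Y)=\int(\varphi-h)+\langle\mathcal Rh,Y\rangle-C_*k\|Y\|_1.$$

The supremum over $Y$ is $\int(\varphi-h)$ if $\|\mathcal Rh\|_\infty\le C_*k$, and is infinite otherwise. The function $\mathcal F$ is affine and weakly continuous in $h$, and concave and continuous in $Y$. The minimax theorem gives

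$$\min_h\sup_Y\mathcal F=\sup_Y\Big[\int\varphi\min(1,\mathcal R^*Y)-C_*k\|Y\|_1\Big].$$

With $x=C_*\|Y\|_1$, the bracket is at most $\int_0^1\min(1,x/s)\,ds-kx$. This is nonpositive for $x\ge1$. For $x\le1$ it equals $x(1-\log x-k)\le e^{-k}$. A minimizer $h$ thus satisfies the mean and Lipschitz bounds.

Since $v$ has mean zero, Morrey's inequality gives $\|v\|_\infty\le C\|\mathcal Rh\|_{2d}$. The last bound follows because $\mathcal R$ annihilates constants. $\square$

Composing many small deformations gives a nonlinear version.

**Lemma A.4.** *There is $C_0=C_0(d)$ with the following property. Let $N\ge2$, $0<\alpha\le1/2$, and $\Lambda=\exp(C\log N\,\log(N/\alpha))$. Let $F:Q\to[1,N]$ be measurable. Each statement below holds for some $G$ with $1\le G\le F$ and $\int_Q(F-G)\le\alpha$.*

- *i) There are a $\Lambda$-bi-Lipschitz homeomorphism $\Theta$ of $\mathbb T$ and a number $c_0>0$ with $|\log J\Theta-\log(c_0G)|\le\alpha$.*
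- *ii) If $|\{F>1\}|\le N^{-C_0}$, there is a $\Lambda$-Lipschitz patch $g$ with $|p_g-3^{-d}G|\le C$.*

*Proof.* For i), work on $\mathbb T$ and set $\zeta=1$. For ii), work on the torus of side $4$ and extend $F$ by $1$. In that case fix a smooth cutoff $0\le\zeta\le1$ that equals $1$ on $Q_{1/8}$ and is supported in $\operatorname{int}Q_{1/4}$.

Let $k\ge1$ be chosen below, let $n$ be large, and set $t=(\log N)/n$. Starting from $\Theta_0=\mathrm{id}$, apply Lemma A.3 to

$$\varphi_i=\frac{\log F}{\log N}\circ\Theta_i^{-1}$$

to obtain $h_i,v_i$, and put $\Theta_{i+1}=(\mathrm{id}+t\zeta v_i)\circ\Theta_i$. Since $\operatorname{Lip}(\zeta v_i)\le Ck$, each factor is an $e^{Ckt}$-bi-Lipschitz homeomorphism for large $n$. Hence $\Theta_n$ is $N^{Ck}$-bi-Lipschitz. The chain rule gives

$$\log J\Theta_j=t\sum_{i<j}\operatorname{div}(\zeta v_i)\circ\Theta_i+O(k^2t\log N).\tag{5}$$

Take $n$ so large that the error term is at most $\min(\alpha,1/N)$. As $|\operatorname{div}(\zeta v_i)|\le C$, it follows that $N^{-C_1}\le J\Theta_j\le N^{C_1}$, with $C_1=C_1(d)$ independent of $k$.

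Define $\log G=t\sum_{i<n}h_i\circ\Theta_i$. Then $1\le G\le F$, and

$$\int(F-G)\le N\int\log\frac FG=Nt\sum_{i<n}\int(\varphi_i-h_i)\circ\Theta_i\le4^dN^{1+C_1}e^{-k}\log N.$$

This is at most $\alpha$ for a suitable $k=C\log(N/\alpha)$.

In case i), equation (5) proves the claim with $\Theta=\Theta_n$ and $\log c_0=-t\sum_i\bar h_i$.

In case ii), $|\{h_i>0\}|\le N^{C_1-C_0}$. For large $C_0$, Lemma A.3 therefore gives $\bar h_i+\|v_i\|_\infty\le N^{-2}/8$. Thus $\Theta_i$ moves points by at most $1/8$, and $h_i$ vanishes outside $\Theta_i(Q)\subseteq Q_{1/8}$. Consequently $\operatorname{div}(\zeta v_i)=h_i+O(N^{-2})$. By (5),

$$J\Theta_n=G\,(1+O(1/N))=G+O(1).$$

The map $H=\Theta_n^{-1}$ preserves $Q_{1/4}$, fixes its boundary, and has $p_H=J\Theta_n$. Since $G=1$ outside $Q$, estimate (4) with $\tau=1/4$ and $\beta=3$ shows that $g=H^\flat$ works. $\square$

### A.3 Isotropic compression onto a sparse set

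**Lemma A.5.** *There are $\theta>0$, $\kappa\in(1,2]$ and $L_0\ge2$, depending only on $d$, with the following property. For every open $U\subset\mathbb R^d$ with $|U|\le\theta$, there are a patch $g$ and countably many cubes $S_i,P_i\subseteq Q$ such that:*

- *$\operatorname{Lip}(g)\le L_0$ and $p_g\le L_0$;*
- *the $P_i$ have disjoint interiors, lie in $U$, cover $U\cap Q$ a.e., and satisfy $\operatorname{dist}(P_i,U^c)\le L_0\operatorname{side}(P_i)$;*
- *the $S_i$ have disjoint interiors, and $g$ maps $S_i$ onto $P_i$ by a homothety of ratio $1/\kappa$.*

*Proof.* **Step 1: gain volume on $U$.** On the torus of side $4$, let $U'=U\cap\operatorname{int}Q_1$ and apply Lemma A.3 to $\varphi=1-\mathbf 1_{U'}$. Then $h=0$ on $U'$, so $v$ is harmonic there and $\operatorname{div}v=-\bar h$. Also $1-\bar h\le\theta+e^{-k}$. Fix $k$ large and $\theta$ small enough that

$$\bar h\ge3/4,\qquad\|v\|_\infty\le1/(400d),$$

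and that $U$ contains no unit ball.

For small $t>0$, put $\tau=t/(100d)$. Choose a $\tau^{-1}$-Lipschitz cutoff $0\le\zeta\le1$ equal to $1$ on $Q$ and to $0$ outside $Q_\tau$. Set $\Theta=\mathrm{id}-t\zeta v$. Fix $t=t(d)$ so small that

$$\operatorname{Lip}(\Theta-\mathrm{id})\le tC_*k+\tfrac14\le\tfrac12,$$

and that $J\Theta=1+t\bar h+O(t^2k^2)\ge1+t/2$ on $U\cap Q$. Then $\Theta$ is a bi-Lipschitz homeomorphism of $Q_\tau$ fixing the boundary. Interior estimates for the bounded harmonic function $Dv$ give

$$|D^2\Theta(x)|\le C/\operatorname{dist}(x,U^c),\qquad x\in U\cap\operatorname{int}Q.\tag{6}$$

**Step 2: turn volume into side length.** For a small $\varepsilon>0$, consider the maximal dyadic cubes $R$ with $\operatorname{side}(R)\le\varepsilon\operatorname{dist}(R,U^c)$. Keep those contained in $Q$. They cover $U\cap Q$ a.e., and maximality gives $\operatorname{dist}(R,U^c)\le C\operatorname{side}(R)/\varepsilon$. Put $\kappa_1=(1+t/4)^{1/d}$.

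We claim that, for a suitable $\varepsilon=\varepsilon(d)$, each $R$ carries a rescaled patch $\chi_R$ with the following properties. Its Lipschitz constant and density are at most $C$. For some $n\le C$, the map $\chi_R\circ\Theta^{-1}$ sends $n^d$ disjoint cubes in $\Theta(R)$ onto the $n^d$ equal subcubes of $R$, by homotheties of ratio $1/\kappa_1$.

To prove this, rescale and translate so that $R=Q$ and $\Theta(0)=0$. By (6), $\Theta$ is within $C\varepsilon$ in $C^1(Q)$ of a linear map in the compact set

$$\mathcal B=\{B:\|B-I\|\le1/2,\ \det B\ge1+t/2\}.$$

Fix $B\in\mathcal B$. Since $|BQ|>\kappa_1^d$, for large $n$ the interior of $BQ$ contains $n^d$ disjoint cubes $S_j'$ of side $\kappa_1/n$. Lemma A.2 gives a patch $\chi$ such that $\chi\circ B^{-1}$ maps them homothetically onto the $n^d$ equal subcubes of $Q$.

Choose $\eta\in C_c^\infty(\operatorname{int}Q)$ equal to $1$ near $\bigcup_jB^{-1}S_j'$. If $\Theta$ is close enough to $B$ in $C^1(Q)$, then

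$$\omega=\mathrm{id}+\eta\,(B^{-1}\Theta-\mathrm{id})$$

is a $2$-bi-Lipschitz homeomorphism of $Q$ fixing $\partial Q$. Being close to the identity, it equals $B^{-1}\Theta$ on each $\omega^{-1}(B^{-1}S_j')$. Thus $\chi_R=\chi\circ\omega$ works for all $\Theta$ in a $C^1$ ball around $B$. Finitely many of these balls, with halved radii, cover $\mathcal B$. This proves the claim with uniform constants.

**Step 3: assemble.** Insert all $\chi_R$ into the identity of $Q_\tau$, and call the result $X$. Put $g=(X\circ\Theta^{-1})^\flat$. By (4), $\operatorname{Lip}(g)$ and $p_g$ are at most $C$. Let the $P_i$ be the subcubes from Step 2. Let the $S_i$ be the preimages of the corresponding cubes $S_j'$ under $\chi_\tau|_{Q_{-\tau}}$.

Then $g:S_i\to P_i$ is a homothety of ratio $\beta/\kappa_1$. Finally,

$$\beta^d\le(1+5\tau)^d\le e^{t/20}<1+t/4,$$

so $\kappa=\kappa_1/\beta$ lies in $(1,2]$. $\square$

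Since $g$ contracts the cubes $S_i$, the construction can be repeated inside them without increasing the Lipschitz constant.

**Lemma A.6.** *There is $C_2=C_2(d)\ge1$ with the following property. Let $n\ge1$, $0<\lambda<1$, and let $E\subseteq Q$ satisfy $|E|\le\lambda C_2^{-n}$. There is a patch $g$ with $\operatorname{Lip}(g)\le L_0$ and $p_g\le C\kappa^{nd}$ that maps cubes $S_i$ onto cubes $P_i$ by homotheties of ratio $\kappa^{-n}$. Each family has disjoint interiors, the $P_i$ cover $E$ a.e., and*

$$|E\cap P_i|\le\lambda|P_i|,\qquad\sum_i|P_i|\le C|E|/\lambda.\tag{7}$$

*Proof.* For $n=1$, let $U$ be the open set where the uncentered Hardy–Littlewood maximal function of $\mathbf 1_E$ exceeds $c\lambda$. It contains $E$ a.e., and $|U|\le C|E|/(c\lambda)\le\theta$ if $C_2$ is large. Apply Lemma A.5. Each $P_i$ lies in a ball of volume at most $C|P_i|$ that meets $U^c$. Hence $|E\cap P_i|\le Cc\lambda|P_i|$. Choosing $c$ small, and then $C_2$ large, gives (7).

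For $n>1$, apply the case $n-1$ with $\lambda/C_2$ in place of $\lambda$. Into each resulting $S_i$, insert the patch given by the case $n=1$ for the rescaled set $E\cap P_i$. Its Lipschitz constant after insertion is at most $\kappa^{1-n}L_0\le L_0$.

The old $P_i$ have disjoint interiors, so the density increases by at most $L_0\kappa^{(n-1)d}$. Thus $p_g\le L_0\sum_{j<n}\kappa^{jd}\le C\kappa^{nd}$. The new cubes satisfy the first bound in (7), and their total volume is at most $\sum_iC|E\cap P_i|/\lambda=C|E|/\lambda$. $\square$

### A.4 Two modifications of the projection

When $\Pi$ is modified on a box, let $\Delta p$ denote the resulting change in the image pdf of $\gamma$. Changes made on boxes with disjoint interiors add. From now on, $\ell\ge\ell_0$, where $\ell_0=\ell_0(d)$ is sufficiently large.

**Lemma A.7** (Supplying a sparse deficit). *Let $z_0\in\mathbb Z^d$ satisfy $\ell^2\le|z_0|\le2\ell^2$. Let $0\le r\le e^\ell$ on $\mathbb T$, with $|\{r>0\}|\le e^{-\ell^5}$. An $L_0$-Lipschitz patch can be inserted into $z_0+Q$ so that, for some $r'$,*

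$$|r-\Delta p-r'|\le e^{-2\ell},\qquad0\le r'\le r,\qquad|\{r'>0\}|\le e^{-\ell^2}|\{r>0\}|.$$

*Proof.* Cut $Q$ into cubes of side $1/\lceil e^{6\ell}\rceil$. On each of them,

$$w\le\gamma(z_0+\cdot)\le(1+e^{-5\ell})w\quad\text{for some }w\in[e^{-3\ell^4},e^{-\ell^4/3}].\tag{8}$$

It suffices to build a patch on each small cube. Rescale one of them to $Q$, which leaves density values unchanged. Then $E=\{r>0\}$ has measure at most $e^{-\ell^5/2}$.

Choose $n$ so that $\delta:=w\kappa^{nd}$ lies in $[e^{-3\ell},2^de^{-3\ell}]$. By (8), $1\le n\le C\ell^4$ and $\kappa^{nd}\ge e^{\ell^4/4}$. Set

$$N=e^{5\ell},\qquad\lambda=N^{-C_0},\qquad\alpha=e^{-2\ell^2},\qquad F=1+3^dr/\delta.$$

Then $F\le N$ and $|E|\le\lambda C_2^{-n}$, so Lemma A.6 applies. By (7), Lemma A.4 ii) applies to $F$ on each rescaled $P_i$. The patch it provides has Lipschitz constant at most $e^{C\ell^3}\le\kappa^n$. After insertion into $S_i$, it is therefore $1$-Lipschitz. Let $g$ be the resulting $L_0$-Lipschitz patch.

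Combine the functions $G$ on the $P_i$, and put $G=1$ elsewhere. The complement of $\bigcup S_i$ contributes at most $C\kappa^{nd}$ to $p_g$. Consequently,

$$wp_g=3^{-d}\delta(G-1)+O(\delta)=r-u+O(\delta),\qquad u:=3^{-d}\delta(F-G).$$

Here $0\le u\le r$, and (7) gives $\int u\le\delta\alpha\sum|P_i|\le C\delta\alpha|E|/\lambda$. For $r'=u\mathbf 1_{\{u>\delta\}}$, Markov's inequality yields

$$|\{r'>0\}|\le C\alpha|E|/\lambda\le e^{-\ell^2}|E|.$$

By (8), using the Gaussian weight instead of $w$ changes the image density by at most $e^{-5\ell}wp_g\le2e^{-4\ell}$. The original contribution under $\Pi$ was at most $2w$. Hence $|r-\Delta p-r'|=O(e^{-3\ell})$, which is at most $e^{-2\ell}$. $\square$

**Lemma A.8** (Cancelling a small error). *Let $z_0=-\lfloor\sqrt\ell/3\rfloor e_1$, and let $|b|\le e^{-\ell}$ on $\mathbb T$. The map $\Pi$ can be modified in the interior of $z_0+[-1,1]^d$ into a $2$-Lipschitz map such that, for some $u$,*

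$$|b-\bar b-\Delta p-u|\le e^{-3\ell/2},\qquad0\le u\le2e^{-\ell},\qquad|\{u>0\}|\le e^{-\ell^6}.$$

*Proof.* Put $a=e^{-\ell}$. Apply Lemma A.3 on $\mathbb T$ to $\varphi=(b+a)/(2a)$ with $k=2\ell^6$, and extend $v$ periodically. Fix a smooth function supported in $(-1,1)^d$ whose integer translates sum to $1$. Let $\zeta$ be its translate by $z_0$, and set $V=2a\zeta v/\gamma$.

On the box, $\gamma\ge e^{-\ell/10}$ and $|\nabla\log\gamma|\le C\sqrt\ell$. Therefore

$$\|V\|_\infty+\operatorname{Lip}(V)\le C\ell^6e^{-9\ell/10}\le e^{-4\ell/5}.$$

Replace $\Pi$ by $\Pi\circ(\mathrm{id}+V)^{-1}$, which is $2$-Lipschitz. Before projection, the image pdf is

$$\gamma(x+V(x))\det(I+DV(x))=\gamma(x)+\operatorname{div}(\gamma V)(x)+O(e^{-8\ell/5}),$$

where the error vanishes outside the box. Since $\gamma V=2a\zeta v$, summing over integer translates gives

$$\Delta p=2a(h-\bar h)+O(e^{-8\ell/5}).$$

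Now $b-\bar b=2a(\varphi-\bar\varphi)$ and $0\le\bar\varphi-\bar h\le e^{-k}$. Hence

$$b-\bar b-\Delta p=2a(\varphi-h)+O(e^{-8\ell/5}).$$

Take $u=2a(\varphi-h)\mathbf 1_{\{\varphi-h>a\}}$. The discarded part is at most $2a^2$, and $|\{u>0\}|\le e^{-k}/a\le e^{-\ell^6}$. $\square$

### A.5 Completing the proof

**Reduction to the torus.** The map $\psi(x)=(2\operatorname{dist}(x_i,\mathbb Z))_{i\le d}$ is $2$-Lipschitz and sends the uniform pdf on $\mathbb T$ to the uniform pdf on $Q$. It therefore sends $q\circ\psi$ to $q$. So assume that $q$ is a pdf on $\mathbb T$ with $1/M\le q\le M$.

**Initialization.** The pdf $p=\Pi_\#\gamma$ is a product of smooth positive pdfs on the circle. Hence a fixed coordinatewise diffeomorphism $\Gamma$ of $\mathbb T$ sends the uniform pdf to $p$.

Put $\ell=\ell_0+3\log M$. Apply Lemma A.4 i) with $F=Mq$, $N=M^2$ and $\alpha=e^{-2\ell^5}$. Since $\int J\Theta=1$ and $M-\alpha\le\int G\le M$, we have $Mc_0=1+O(\alpha)$. Thus

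$$\Theta_\#q=(q/J\Theta)\circ\Theta^{-1}=(1+O(\alpha))\,(F/G)\circ\Theta^{-1}$$

takes values in $[1-C\alpha,2M^2]$.

Let $\rho=(\Gamma\circ\Theta)_\#q$. Then $-C\alpha\le\rho-p\le CM^2\le e^\ell$. As $\rho-p$ has mean zero, its positive part has integral at most $C\alpha$. By Markov's inequality, (3) holds with $r=(\rho-p)\mathbf 1_{\{\rho-p>e^{-\ell}\}}$.

**One round.** Suppose that (3) holds for the current image pdf $p$. Both $\rho$ and $p$ have mass one, so $|\bar b|=\bar r\le e^{\ell-\ell^5}$. Apply Lemma A.8 to $b$. Then apply Lemma A.7 successively to $r,r',r'',\dots$, a total of $\lceil4\ell^3\rceil$ times, using distinct lattice points

$$z_0=(i,j,0,\dots,0),\qquad\ell^2\le i\le\tfrac32\ell^2-1,\qquad0\le j\le\ell^2.$$

There are at least $\ell^4/3$ such points, and all satisfy $\ell^2\le|z_0|\le2\ell^2$.

Let $r_{\rm new}$ be the last remainder plus the function $u$ from Lemma A.8. Let $b_{\rm new}$ be the rest of the new error. Then

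$$\begin{aligned}
|b_{\rm new}|&\le e^{\ell-\ell^5}+e^{-3\ell/2}+\lceil4\ell^3\rceil e^{-2\ell}\le e^{-5\ell/4},\\
0\le r_{\rm new}&\le e^\ell+2e^{-\ell}\le e^{5\ell/4},\\
|\{r_{\rm new}>0\}|&\le e^{-5\ell^5}+e^{-\ell^6}\le e^{-(5\ell/4)^5}.
\end{aligned}$$

This is (3) with $5\ell/4$ in place of $\ell$.

**The limit.** The cubes used for Lemma A.7 lie in the slab $\ell^2\le z_1\le\frac32\ell^2$. These slabs are disjoint across rounds, because $(5/4)^2>3/2$. The boxes used for Lemma A.8 lie in $\{z_1<0\}$ and are disjoint when $\ell_0$ is large.

All modifications thus occur on a locally finite family of boxes with disjoint interiors, and preserve boundary values. Together they define an $L_0$-Lipschitz map $f_\infty:\mathbb R^d\to\mathbb T$.

The map after $j$ rounds differs from $f_\infty$ on a set whose Gaussian measure tends to zero. By (3), its image pdf tends to $\rho$ in $L^1$. Hence $(f_\infty)_\#\gamma=\rho$. Finally, $f=\Theta^{-1}\circ\Gamma^{-1}\circ f_\infty$ sends $\gamma$ to $q$, and

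$$\operatorname{Lip}(f)\le C\exp\big(C\log M\,(\ell_0+3\log M)^5\big)\le\exp(C\log^6M).\qquad\square$$

## B Proof of Theorem 3.2

Two known results are used.

**Theorem B.1** ([8, Lemma 2.4 and Proposition 2.15]). *Let $g$ be a Lipschitz map from a closed ball or cube in $\mathbb R^d$ to $\mathbb R^d$. Suppose that $|g^{-1}(E)|\le K|E|$ for some $K$ and all Borel $E$. Then there is a nonempty open $W$ in its image such that $g^{-1}(W)$ is a finite disjoint union of open sets, each mapped onto $W$ by a bi-Lipschitz homeomorphism.*

For a cube $P$, let $\mathcal K_S(P)$ consist of the continuous functions on $P$ that equal a.e. a finite sum $\sum_iJu_i$. Here the maps $u_i=(u_i^1,\dots,u_i^d)$ are Lipschitz and satisfy $\sum_i\prod_j\operatorname{Lip}(u_i^j)\le S$.

**Theorem B.2** (Special case of [19, Proposition 1.5]). *For $d\ge2$ and every $S>0$, some smooth function bounded in absolute value by $2$ lies outside the uniform closure of $\mathcal K_S(P)$.*

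*Proof of Theorem 3.2.* The set $\mathcal K_S(P)$ is convex and symmetric, and $\mathcal K_{tS}=t\mathcal K_S$. If its closure had an interior point, the closure of some $\mathcal K_{S'}$ would contain the ball of radius $2$. This contradicts Theorem B.2. Hence $\bigcup_S\mathcal K_S(P)$ is meagre in $C(P)$.

Let $\mathcal E\subset C(Q)$ consist of the functions whose restriction to some rational cube $P\subseteq Q$ lies in this union. Restriction $C(Q)\to C(P)$ is continuous and open, so $\mathcal E$ is meagre. It is also a cone. The positive continuous functions are homeomorphic to the product of $(0,\infty)$ with the positive continuous pdfs. By the Kuratowski–Ulam theorem, a generic pdf $q$ lies outside $\mathcal E$. Fix such a $q$.

The Jacobian of a bi-Lipschitz map on a cube has constant sign a.e. Consequently, there is no cube on which $q$ is a finite sum of absolute Jacobians of bi-Lipschitz maps.

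For ii), suppose that a Lipschitz $g$ sends the uniform pdf to $q$. Theorem B.1 applies because $q$ is bounded. On any cube in $W$, the pdf $q$ is the sum of the absolute Jacobians of the inverse branches. This is a contradiction.

For i), suppose that $\operatorname{Lip}(g_n|_B)$ is bounded along a subsequence, with $B$ a closed ball. Tightness of $(g_n)_\#\gamma$ makes this subsequence uniformly bounded on $B$. A further subsequence converges uniformly to a Lipschitz map $g$, and $g_\#(\gamma|_B)\le q$. By Theorem B.1, $g$ is bi-Lipschitz on some closed ball $B'\subseteq B$.

Choose a cube $P$ in the open set $g(\operatorname{int}B')$. The degree of $g|_{B'}$ is $\pm1$ at every point of $P$, so $P\subseteq g_n(B')$ for large $n$. Injectivity then gives $g_n^{-1}(P)\subseteq B'$. For $\xi\in C_c(\operatorname{int}P)$, it follows that

$$\int\xi q=\lim_n\int_{B'}(\xi\circ g_n)\,\gamma=\int_{B'}(\xi\circ g)\,\gamma.$$

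Thus $q=|Ju|$ on $P$, where $u=\Phi\circ(g|_{B'})^{-1}$ is bi-Lipschitz. This is again a contradiction. $\square$

Part i) involves only one Jacobian, so for that part [8, Theorem 4.1] can replace Theorem B.2.

## C Proofs of the corollaries

*Proof of Corollary 3.5.* Let $f$ be given by Theorem 3.1, and mollify it at scale $1/n$. One-hidden-layer logistic networks are dense in $C^1$ on compact sets [13]. Hence some $f_n$ of the form (2) approximates the mollification and its derivative within $1/n$ on $\{|z|\le n\}$. It is $(L_M+1)$-Lipschitz there. Moreover, $f_n\to f$ locally uniformly and $Df_n\to Df$ a.e.

The area formula shows that $f(\{Jf=0\})$ is null. Since $f_\#\gamma$ has a pdf, $Jf\ne0$ a.e. By [2], if locally equi-Lipschitz maps converge locally uniformly, their derivatives converge a.e., and the limiting Jacobian is nonzero a.e., then their images of any pdf converge in total variation. $\square$

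*Proof of Corollary 3.6.* It suffices to find a Lipschitz $\psi:Q\to\mathcal M$ whose image density $p_\psi$, with respect to volume, is bounded above and below. Then $(q/p_\psi)\circ\psi$ belongs to some $\mathcal P_M$ and is sent to $q$ by $\psi$, so Theorem 3.1 applies.

Cover $\mathcal M$ by the interiors of the images of finitely many smooth embeddings $\psi_j:Q\to\mathcal M$. By connectedness, order them so that each interior after the first meets an earlier one. Start with $\psi=\psi_1$. Suppose that $\psi$ maps onto $\bigcup_{i<j}\psi_i(Q)$ with density bounded above and below, and is a local diffeomorphism on an open set of full measure.

There is then a small cube $S$ on which $u=\psi_j^{-1}\circ\psi$ is a smooth embedding into $\operatorname{int}Q$. Choose a cube $P\subset\operatorname{int}u(S)$. Lemma A.2, rescaled, gives $\chi:P\to Q$ that fixes $\partial P$ and maps an inner cube onto $Q$. Replace $\psi$ on $S\cap u^{-1}(P)$ by $\psi_j\circ\chi\circ u$. The induction hypothesis now holds with $\psi_j(Q)$ included. $\square$

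## D Additional related works and comparisons

**Lipschitz transport.** Caffarelli's theorem [4] treats log-concave perturbations of the Gaussian. Its extensions assume a one-sided Hessian bound [5, 17] or a Lipschitz perturbation of the log-density [9, 12]. Boundedness of the perturbation alone does not control the optimal transport map [5]. Neeman [17] asked whether it controls some other map. Theorem 3.1 answers the counterpart of that question for targets on a cube, with a dimension-dependent constant. It does not address Neeman's full-support setting.

**Prescribed Jacobians.** Hölder pdfs admit $C^{1,\alpha}$ solutions [6], while bounded pdfs admit Hölder solutions [18]. The non-injective maps studied in [8] have bounded multiplicity. The sums excluded in [19] satisfy a summability condition on Lipschitz constants. The map built here is subject to neither restriction: it has infinitely many inverse branches, and those coming from the distant tails expand by unbounded factors.

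**Ingredients of the proof.** Lemma A.3 belongs to the correction theorems of [7, 15, 20]. Perturbing the identity by such a field goes back to Jones's use of Uy's theorem for Laczkovich's problem in the plane; see [1]. That problem, on mapping a set of positive measure onto a cube, was recently solved in all dimensions [11]. One-sided Jacobian conditions are studied in [10]. Iterating a fixed construction inside homothetically mapped cubes is in the spirit of Kaufman [14], who maps a cube to a lower dimension. To our knowledge, the isotropic compression of Lemmas A.5–A.6 and its use with the Gaussian tails are new.
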